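# A NOTE ON FITTING POWER MOMENTS EXACTLY ON EQUALLY SPACED POINTS

Claude

*Autonomous unpublished manuscript*

**1. Statement of the problem.** Let $F$ be a distribution function on $[-A,A]$, with power moments $a_i=\int y^i\,dF(y)$. For a positive integer $n$, call the points $y_j=-A+2Aj/n$, $0\le j\le n$, the $n$-th grid. Blum [2] estimates $F$ by a step function with jumps on this grid. The jumps solve linear inequalities formed from the first $n$ moments, and his Lemma 1 shows that each moment is reproduced in the limit.

We ask how many of the moments can be reproduced exactly. Let $k_n(F)$ be the supremum of the integers $k$ for which the system

$$H_j\ge 0\quad(0\le j\le n),\qquad \sum_{j=0}^n H_jy_j^{\,i}=a_i\quad(0\le i\le k)\tag{1.1}$$

has a solution. When $H_0$ is added to $H_1$, such a solution satisfies Blum's inequalities for the first $k$ powers.

We first find the limit of what is possible when $F$ is arbitrary. Let $\kappa_n$ be nondecreasing. We show that some $F$ not carried by the two end points satisfies $k_n(F)\ge\kappa_n$ for all large $n$ if and only if $\sum\kappa_n^2/n^3$ converges. Thus no such $F$ allows $n/\sqrt{\log n}$ exact moments on all fine grids, while for each $\epsilon>0$ some $F$ allows $n/(\log n)^{1/2+\epsilon}$.

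We then show that, for every $F$ with a positive continuous density on $[-A,A]$,

$$k_n(F)\sim\gamma_0\sqrt n,\qquad 3.74<\gamma_0<3.76,\tag{1.2}$$

where $\gamma_0$ is an absolute constant. It is given by an extremal problem, and we have no closed form for it. For the arcsine law the corresponding constant is exactly $\pi$.

When $F$ is uniform, (1.1) is a quadrature formula with equidistant nodes and nonnegative weights. In this case Bernstein [1] proved that $k_n=O(\sqrt n)$, and Wilson [11] that this order is attained; see also Huybrechs [5]. The classical comparison with the Gauss–Lobatto nodes gives the constant $3.83\ldots$, which by (1.2) is not sharp. As far as we know, neither the existence of the limit nor the problem for arbitrary $F$ has been settled before.

Since $k_n$ is unchanged by a change of scale, we take $A=1$ and write $h=2/n$. The letter $C$ denotes positive constants, not always the same.

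**2. Conditions for solvability.** The following criterion is well known [6], [10].

LEMMA 1. *We have $k_n(F)\ge k$ if and only if $\int p\,dF\ge0$ for every polynomial $p$ of degree at most $k$ which is nonnegative on the $n$-th grid. If $k\le n$, it suffices to test those $p$ which have $k$ simple zeros on the grid. Each of these has the form*

$$p(y)=V(y)\,q(y)\,q(y-h),\tag{2.1}$$

*where $q$ is a real polynomial and $V$ is one of $1$, $1+y$, $1-y$, $1-y^2$.*

PROOF. The first assertion is Farkas' lemma. For $k\le n$ the polynomials in question form a pointed polyhedral cone of dimension $k+1$, so a generator of an extreme ray vanishes at $k$ grid points.

Such a polynomial has constant sign between adjacent grid points. It vanishes at both ends of a subinterval on which it is negative, and each of its zeros in $(-1,1)$ is an end of exactly one such subinterval. Taking the left ends of these subintervals as the zeros of $q$, we obtain (2.1). ∎

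THEOREM 1. *Let $\kappa_n$ be a nondecreasing sequence of positive integers. There exists a distribution function $F$ on $[-1,1]$, not carried by $\{-1,1\}$, with $k_n(F)\ge\kappa_n$ for all large $n$, if and only if*

$$\sum_{n=1}^\infty \frac{\kappa_n^2}{n^3}<\infty .\tag{2.2}$$

*When (2.2) holds, $F$ may be chosen to have a bounded density.*

We may assume that $\kappa_n\to\infty$, since a bounded sequence is eventually majorized by $[\sqrt n]$, which satisfies (2.2). Let $N(k)$ be the least $n$ with $\kappa_n\ge k$. The sum of $4^l$ over the integers $l\ge0$ with $2^l\le\kappa_n$ lies between $\kappa_n^2/4$ and $2\kappa_n^2$. On changing the order of summation, we see that (2.2) is equivalent to

$$\sum_{l=0}^\infty \frac{4^l}{N(2^l)^2}<\infty .\tag{2.3}$$

We prove necessity here and sufficiency in the next section. Put $d\sigma=(1-y^2)\,dF$, a nonzero measure.

LEMMA 2. *Suppose that $k_n(F)\ge k$ for $N\le n\le2N$. If $|x|\le1-2/N$, and $R$ is a nonnegative polynomial of degree at most $k-4$, then*

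$$\int (y-x)^2R(y)\,d\sigma\ge\frac1{16N^2}\int R(y)\,d\sigma .$$

PROOF. Let $\xi=(1-|x|)/2$, so that $1/N\le\xi\le1/2$. As $n$ runs from $N$ to $2N$, the number $n\xi$ increases by at least $1$, in steps of at most $1/2$. For one of these $n$ its fractional part therefore lies in $[1/4,3/4]$. The distance from $x$ to that grid is at least $1/(4N)$. Now apply Lemma 1 to $(1-y^2)\{(y-x)^2-(4N)^{-2}\}R(y)$. ∎

PROOF OF NECESSITY. The support of $\sigma$ is infinite. Otherwise we could take for $x$ an atom of $\sigma$, and for $R$ a square vanishing at the other atoms but not at $x$. This would contradict Lemma 2 for large $N$.

Let $\pi_m$ be the orthogonal polynomial of degree $m$ for $\sigma$, let $b_m$ be its largest zero, and put $\ell_m(y)=\pi_m(y)/(y-b_m)$. By orthogonality,

$$\int y\,\ell_m^2\,d\sigma=b_m\int\ell_m^2\,d\sigma .\tag{2.4}$$

Let $m$ be large and put $N=N(8m)$, so that $k_n(F)\ge8m$ for all $n\ge N$. The polynomial $(1-y^2)(1-2/N-y)\ell_{2m}^2$ is nonnegative on the $N$-th grid. Hence $b_{2m}\le1-2/N$, by Lemma 1 and (2.4). In the same way the smallest zero $b'$ of $\pi_{2m}$ is at least $-1+2/N$.

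Put

$$Y(\theta)=\frac{b_{2m}+b'}2+\frac{b_{2m}-b'}2\cos\theta,\qquad K(s)=\frac{\sin^2(ms/2)}{\sin^2(s/2)} .$$

For each real $\psi$ there is a real polynomial $r_\psi$, of degree at most $m-1$, such that

$$r_\psi(Y(\theta))=K(\theta-\psi)+K(\theta+\psi).$$

Over $[-\pi,\pi]$ we have the elementary estimates

$$\int K^2\,ds\ge m^3/C,\qquad \int s^2K^2\,ds\le Cm,\qquad \int s^4K^2\,ds\le C.$$

Moreover $|Y(\theta+s)-Y(\theta)|\le|Y'(\theta)s|+s^2/2$, and for $y=Y(\theta)$ we have $Y'(\theta)^2=(b_{2m}-y)(y-b')\le2(b_{2m}-y)$. It follows that, for $b'\le y\le b_{2m}$,

$$\int_{-\pi}^{\pi}r_\psi(y)^2\,d\psi\ge \frac{m^3}C,\qquad \int_{-\pi}^{\pi}(y-Y(\psi))^2r_\psi(y)^2\,d\psi\le C\{m(b_{2m}-y)+1\}.\tag{2.5}$$

Apply Lemma 2 with $x=Y(\psi)$ and $R=\ell_m^2r_\psi^2$. Both integrands have degree at most $4m-2$. We may therefore replace $\sigma$ by its Gaussian quadrature formula with $2m$ nodes, which is a positive measure on $[b',b_{2m}]$. Integrating in $\psi$, and using (2.5) and (2.4), we obtain

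$$\frac{m^2}{N(8m)^2}\le C\Big(b_{2m}-b_m+\frac1m\Big).\tag{2.6}$$

Sum this over large powers of two. The differences telescope and $|b_m|<1$, so (2.3) follows. ∎

The requirement "for all large $n$" cannot be weakened to "for infinitely many $n$". Let $U_l$ be the uniform distribution on the $2^l$-th grid, and let $F=\sum\epsilon_lU_l$ be a mixture with positive weights. For $k=n=2^l$ the equations in (1.1) have a unique solution, to which the first $l$ terms make a strictly positive contribution. If the $\epsilon_l$ decrease fast enough, it follows that $k_n(F)\ge n$ for all these $n$.

**3. Construction of the distribution function $F$.** Assume (2.3). We construct a weight for which differentiation of polynomials has small norm. The method is borrowed from the theory of exponential weights [7]; in particular (3.3) below is a restricted range inequality of the kind due to Mhaskar and Saff [9].

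Choose a positive square summable sequence $e_l$ such that $e_lN(2^l)/2^l\to\infty$. Let $s_l$ be a constant multiple of $\sum_{i\ge0}(2/3)^ie_{l+i}$, normalized by $\sum_{l\ge0}s_l^2=1/4$. Then $s_l\ge\frac23s_{l+1}$, and so

$$M_L:=\sum_{l=0}^L\frac{2^{l+1}}{s_l}\le\frac{2^{L+3}}{s_L}=o\big(N(2^L)\big).\tag{3.1}$$

Define $r_0=0$ and $r_{l+1}=(r_l^2+s_l^2)^{1/2}$, so that $r_l$ increases to $1/2$. In the closed upper half plane put

$$\Phi_L(z)=\sum_{l=0}^L\frac{2^l}{s_l^2}\int_{r_l}^{r_{l+1}}\log\frac{z+\sqrt{z^2-r^2}}{r}\;2r\,dr .$$

Here the root is asymptotic to $z$, and the imaginary part of the logarithm lies in $[0,\pi]$.

For real $z$ the real part of the logarithm is zero if $|z|\le r$, and is $\operatorname{arccosh}(|z|/r)$ otherwise. Hence the functions $w_L=|e^{-2\Phi_L}|$ decrease on the real axis to a function $w\le1$. This function agrees with $w_L$ on $[-r_{L+1},r_{L+1}]$ and vanishes outside $[-1/2,1/2]$. Let $F$ have density proportional to $w$, and write $\|q\|^2=\int|q|^2w\,dy$.

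LEMMA 3. *If $q$ is a real polynomial of degree less than $2^L$, then $\|q'\|\le4M_L\|q\|$.*

PROOF. We have

$$\Phi_L'(z)=\sum_{l=0}^L\frac{2^{l+1}}{\sqrt{z^2-r_l^2}+\sqrt{z^2-r_{l+1}^2}} .$$

The two roots lie in the same quadrant, so their sum is at least as large in modulus as their difference. The product of the sum and the difference is $s_l^2$. Therefore $|\Phi_L'|\le M_L$.

The function $f=qe^{-\Phi_L}$ is analytic in the upper half plane and continuous up to the axis. It is $O(1/|z|)$, because $e^{\Phi_L}$ grows like $z^{2^{L+1}-1}$. Thus $f$ belongs to the Hardy class $H^2$, and $\int f^2\,dy=0$. Since $f(y)$ is real for $|y|>r_{L+1}$,

$$\int|f|^2dy=2\int(\operatorname{Im}f)^2dy\le2\int_{-r_{L+1}}^{r_{L+1}}|f|^2dy\le2\|q\|^2 .\tag{3.3}$$

For $\operatorname{Im}\zeta\ge0$ we now obtain

$$\|q(\cdot+\zeta)\|\le e^{M_L|\zeta|}\Big(\int|f(y+\zeta)|^2dy\Big)^{1/2}\le\sqrt2\,e^{M_L|\zeta|}\|q\| .$$

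By conjugation the resulting bound holds for all $\zeta$. Cauchy's formula on the circle $|\zeta|=1/M_L$ gives the lemma, since $e\sqrt2<4$. ∎

PROOF OF SUFFICIENCY. Let $n$ be large. Then $\kappa_n\le n$, because (2.2) and monotonicity imply $\kappa_n=o(n)$. Choose $L$ with $2^L\le\kappa_n<2^{L+1}$. Then $n\ge N(2^L)$, so that $hM_L\to0$ by (3.1).

Let $p$ have the form (2.1) and degree at most $\kappa_n$. Taylor's formula and Lemma 3 give

$$\|q(\cdot-h)-q\|\le(e^{4hM_L}-1)\|q\|.$$

Since $1/4\le V\le2$ on the support of $w$,

$$\int pw\,dy\ge\Big\{\frac14-2(e^{4hM_L}-1)\Big\}\|q\|^2\ge0 .$$

By Lemma 1, $k_n(F)\ge\kappa_n$. ∎

The same proof applies with $y-y_1$ in place of the factor $1+y$ in $V$. Theorem 1 therefore remains true if we require $H_0=0$, as in Blum's estimate.

**4. Distributions with a positive density.** Fix $\alpha\ge-1/2$. For $c>0$ let $E(c)$ be the class of real entire functions $g$ such that $g(t^2)$ is of exponential type at most $2c$, is bounded for real $t$, and

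$$I(g)=\int_0^\infty g(u)\,u^\alpha\,du$$

converges absolutely. Call $g$ *admissible* if $g(j)\ge0$ for $j=0,1,2,\dots$, and define

$$\gamma_\alpha=\inf\{c:\ E(c)\text{ contains an admissible }g\text{ with }I(g)<0\}.$$

Let $j_{\nu,m}$ be the $m$-th positive zero of the Bessel function $J_\nu$. The last two sections contain the proofs of the following results.

THEOREM 2. *Let $F$ have density $(1-y^2)^\alpha\rho(y)$, where $\alpha\ge-1/2$ and $\rho$ is positive and continuous on $[-1,1]$. Then*

$$\lim_{n\to\infty}k_n(F)/\sqrt n=\gamma_\alpha .$$

THEOREM 3. *For $\alpha\ge-1/2$ we have $0<\gamma_\alpha\le j_{\alpha+1,1}$. Moreover $\gamma_{-1/2}=\pi$, and $\sqrt{14}<\gamma_0<3.76$.*

We shall use the quadrature formula of Frappier and Olivier [3], under the integrability hypothesis of Grozev and Rahman [4]. In our notation it reads as follows. Put

$$\nu=\alpha+1,\qquad \phi(u)=u^{-\nu/2}J_\nu(c\sqrt u),\qquad u_m=j_{\nu,m}^2/c^2.$$

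If $g\in E(c)$ and $g(0)=0$, then

$$I(g)=\sum_{m=1}^\infty\frac{g(u_m)}{u_m^2\,\phi'(u_m)^2}.\tag{4.1}$$

For example, $g=u(u-1)\phi(u)^2/(u-u_1)^2$ is an admissible member of $E(c)$, and by (4.1) $I(g)$ has the sign of $u_1-1$. This already proves that $\gamma_\alpha\le j_{\alpha+1,1}$.

**5. Proof of Theorem 2.** We pass between polynomials and entire functions by periodization and compactness, a familiar method for asymptotic constants; compare [8].

Put $\lambda=2\alpha+1\ge0$. For a real entire function $f$ write $f^*(t)=\max_{|z-t|\le2}|f(z)|$, and let $f^+$ and $f^-$ be its positive and negative parts on the real axis. Cauchy's estimate for $f'$ shows that

$$f^-(t)\le\delta f^*(t)\quad\text{if } f(t')\ge0 \text{ for some real } t' \text{ with } |t'-t|\le\delta\le1.\tag{5.1}$$

We also need an inequality of Plancherel–Pólya type.

LEMMA 4. *Let $f$ be even, entire of exponential type at most $\tau$, and bounded on the real axis. Either let $P=\infty$ and $d(t)=|t|$, or let $f$ have period $2P\ge8$ and let $d(t)$ be the distance from $t$ to the multiples of $P$. Then*

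$$\int_0^Pf^*\,(1+d)^\lambda dt\le C\int_0^P|f|\,d^\lambda dt,$$

*where $C$ depends only on $\tau$ and $\lambda$.*

PROOF. We may suppose the right side finite. Let $X$ denote the left side. The function $f$ is reproduced by convolution with a kernel whose Fourier transform is smooth, has compact support, and equals $1$ near $[-\tau,\tau]$. Hence

$$f^*(t)\le C\int|f(t+x)|(1+|x|)^{-\lambda-2}dx.$$

Since $1+d(t)\le(1+d(t+x))(1+|x|)$, we get $X\le C\int_0^P|f|(1+d)^\lambda dt<\infty$. For $0<\delta<1$, the part of the last integral where $d<\delta$ is at most $C\delta X$. The rest is at most $(1+1/\delta)^\lambda\int_0^P|f|d^\lambda dt$. It remains to take $\delta$ small. ∎

Make the substitution $y=\cos(2t/\sqrt n)$, and put $P_n=\pi\sqrt n/2$. The polynomials $p(y)$ of degree at most $c\sqrt n$ then correspond exactly to the even trigonometric polynomials $f(t)$ of period $2P_n$ and type at most $2c$.

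The grid becomes the set of points $t_{n,j}\in[0,P_n]$ with $n\sin^2(t_{n,j}/\sqrt n)=j$. Thus $t_{n,j}\ge\sqrt j$, and $t_{n,j}\to\sqrt j$ for fixed $j$. Also $\int p\,dF$ is a positive multiple of $\int_0^{P_n}fW_n\,dt$, where

$$W_n(t)=\Big|\frac{\sqrt n}2\sin\frac{2t}{\sqrt n}\Big|^\lambda\rho\Big(\cos\frac{2t}{\sqrt n}\Big).$$

With $P=P_n$, this weight lies between two constant multiples of $d(t)^\lambda$. Furthermore $W_n(t)\to\rho(1)|t|^\lambda$ and $W_n(P_n-t)\to\rho(-1)|t|^\lambda$.

LEMMA 5. *If $E(c)$ contains an admissible $g$ with $I(g)<0$, then $\gamma_\alpha<c$, and $k_n(F)<c\sqrt n$ for all large $n$.*

PROOF. Let $f(t)=g(t^2)$. Choose an even entire function $\chi$ of type at most $2c$, strictly positive and rapidly decreasing on the real axis, with $\int_{-1}^1\chi=1$. A Gaussian convolved with a nonnegative even Schwartz function of that type will serve. Put

$$f_0=f+\chi*\big(f^*\,1_{\{|t|>T-1\}}\big)+\chi/T .$$

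Then $f_0$ is even, bounded on the real axis, and of type at most $2c$. It is strictly positive at every $\sqrt j$ and for $|t|\ge T$. By Lemma 4 we may fix $T$ so large that $\int_0^\infty f_0t^\lambda dt<0$.

For small $\epsilon>0$, the function $f_0((1-\epsilon)t)$ is still positive at every $\sqrt j$, and its weighted integral is still negative. Hence $\gamma_\alpha<c$.

By Poisson's formula, $\sum_lf_0(t+2lP_n)$ is an even trigonometric polynomial of type at most $2c$. For large $n$ it is at least $f_0$ on $[0,P_n]$, and so it is positive at all the $t_{n,j}$. Its integral against $W_n$ over $[0,P_n]$ equals $\int_0^\infty f_0W_n\,dt$, which is negative for large $n$ by dominated convergence. Now apply Lemma 1. ∎

Thus $\limsup k_n(F)/\sqrt n\le\gamma_\alpha$. Put $c_*=\liminf k_n(F)/\sqrt n$.

LEMMA 6. *There is an admissible $g\not\equiv0$, belonging to $E(c)$ for every $c>c_*$, such that $I(g)\le0$. All its zeros are simple and are nonnegative integers.*

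PROOF. Restrict $n$ to a sequence along which $k_n/\sqrt n\to c_*$. Lemma 1 provides polynomials $p_n$ of degree $k_n+1$, nonnegative on the grid, with all their zeros simple and on the grid, and with $\int p_n\,dF<0$. Normalize the corresponding trigonometric polynomials by $\int_0^{P_n}|f_n|W_n\,dt=1$.

Lemma 4 gives $\int_0^{P_n}f_n^*(1+d)^\lambda dt\le C$. Hence the $f_n$ are uniformly bounded on the real axis, and their types tend to $2c_*$. Along a subsequence, $f_n(t)$ and $f_n(P_n-t)$ therefore converge on compact subsets of the plane to functions $g_1(t^2)$ and $g_{-1}(t^2)$. By Fatou's lemma, $g_{\pm1}\in E(c)$ for $c>c_*$.

It follows also that $p_n(\pm(1-2u/n))\to g_{\pm1}(u)$ on compact sets. So both limits are admissible. By Hurwitz's theorem, each either vanishes identically or has zeros of the stated kind.

Fix $T\ge1$. On $[T,P_n-T]$ the derivative of $n\sin^2(t/\sqrt n)$ is at least $T$. For large $n$, each point of this interval is therefore within $1/T$ of some $t_{n,j}$. By (5.1),

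$$\int_T^{P_n-T}f_n^-W_n\,dt\le C/T .$$

Thus none of the negative part is lost in the limit. Since $\int_0^{P_n} f_n^-W_n>1/2>\int_0^{P_n} f_n^+W_n$, we obtain

$$\sum_\pm\rho(\pm1)\int_0^\infty g_{\pm1}^-\,u^\alpha du\ \ge\ 1\ \ge\ \sum_\pm\rho(\pm1)\int_0^\infty g_{\pm1}^+\,u^\alpha du .$$

At least one of the two limits is therefore nonzero and has $I\le0$. ∎

It remains to make the inequality $I(g)\le0$ strict, at a small cost in type. Let $f(t)=g(t^2)$, fix $\epsilon>0$, and put

$$\tilde f_N(t)=f(t)\sin^{2N}(\epsilon t/N).$$

These functions have type at most $2c_*+2\epsilon$ and are nonnegative at every $\sqrt j$. By (5.1) and Lemma 4 there is a $T$, independent of $N$, such that

$$\int_T^\infty\tilde f_N^-\,t^\lambda dt\le\frac14\int_0^\infty|\tilde f_N|\,t^\lambda dt .$$

As $N\to\infty$, the maximum of the factor $\sin^{2N}(\epsilon t/N)$ on $[0,T]$, divided by its minimum on $[2T,3T]$, tends to zero. So for large $N$ the interval $[0,T]$ carries less than a quarter of $\int_0^\infty|\tilde f_N|t^\lambda dt$. Consequently $\int_0^\infty\tilde f_Nt^\lambda dt>0$.

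The function $f-\tilde f_N$ is then nonnegative at every $\sqrt j$ and has a strictly negative weighted integral. Hence $\gamma_\alpha\le c_*+\epsilon$, and Theorem 2 follows. ∎

**6. Proof of Theorem 3.** Let $c\le1$, and let $g\in E(c)$ be admissible. The function $f(t)=g(t^2/c^2)$ has type at most $2$ and is nonnegative at the points $c\sqrt j$, whose gaps are at most $c$. By (5.1) and Lemma 4,

$$\int_0^\infty f^-t^\lambda dt\le Cc\int_0^\infty|f|t^\lambda dt.$$

So $I(g)\ge0$ when $c$ is small, and $\gamma_\alpha>0$.

Let $\alpha=-1/2$. For an admissible $g\in E(\pi)$, Poisson's formula gives

$$I(g)=\int_{-\infty}^\infty g(t^2)\,dt=\sum_{m=-\infty}^\infty g(m^2)\ge0.$$

Since $j_{1/2,1}=\pi$, we conclude that $\gamma_{-1/2}=\pi$.

From now on $\alpha=0$. The only numerical data needed are the values

$$j_{1,m}^2=14.68197,\quad 49.21846,\quad 103.49945,\quad 177.52077\qquad(m=1,2,3,4).$$

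*The upper bound.* Take $c=3.76$, so that $u_1,\dots,u_4$ are $1.038505$, $3.481387$, $7.320864$, $12.556641$. Put

$$Q(u)=(u-1)(u-3)(u-4)(u-7)(u-8)(u-12)(u-13),$$

$$g(u)=\frac{u\,Q(u)\,\phi(u)^2}{\prod_{m=1}^4(u-u_m)^2}.$$

This is an admissible member of $E(c)$, and (4.1) gives

$$I(g)=\sum_{m=1}^4\frac{Q(u_m)}{u_m\prod_{l\le4,\ l\ne m}(u_m-u_l)^2}.$$

To five decimals the four terms are $0.03751$, $-0.03166$, $-0.00450$, $-0.00157$. Their sum is negative, and Lemma 5 shows that $\gamma_0<3.76$.

*The lower bound.* Let $g$ now be the function of Lemma 6 for the uniform distribution. By Theorem 2 it belongs to $E(\gamma_0)$. So does the admissible function $g(u+1)$, and Lemma 5 therefore implies $\int_1^\infty g\,du\ge0$. Since $I(g)\le0$ and $g$ has no zero in $(0,1)$, it is negative on that interval.

As in Lemma 1, the zeros of $g$ other than $0$ and $1$ fall into pairs $b\pm\frac12$, and the midpoints $b$ are at least $2$ apart. The order of $g$ is at most $1/2$. By Hadamard's theorem we may write, after multiplying $g$ by a positive constant,

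$$g=G\,\Pi,\qquad G=u(u-1)q(u)^2,$$

$$q(u)=\prod_b\Big(1-\frac ub\Big),\qquad \Pi(u)=\prod_b\Big(1-\frac1{4(u-b)^2}\Big).$$

For real $u$, at most one of the numbers $x_b=1/(4(u-b)^2)$ exceeds $1$. Hence $\prod(1-x_b)\ge1-\sum x_b$, that is,

$$q^2\,\Pi\ge q^2-\tfrac14(q'^2-qq'').\tag{6.1}$$

Suppose that $\gamma_0\le\sqrt{14}$, and take $c=\sqrt{14}$, so that $g\in E(c)$. We shall show that $I(g)>0$, which is a contradiction.

First we check that $G\in E(c)$. For $\operatorname{Im}u\ge1$ we have $\sum|x_b|\le\frac12\sum_{l\ge0}(1+4l^2)^{-1}<0.7$, and so $|\Pi|\ge0.3$. As the zeros of $G$ are real,

$$|G(u)|\le|G(u+i)|\le4|g(u+i)|\qquad(\operatorname{Im}u\ge0).$$

This gives the required type. With $f(t)=g(t^2)$ it also gives $|G(t^2)|\le4f^*(t)$ for real $t$. Thus $G$ is bounded on $[0,\infty)$, and is integrable there by Lemma 4.

Put

$$v_m=1/u_m,\qquad \omega_m=1-v_m,\qquad \xi_m=q(u_m)/\phi'(u_m).$$

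Then $\omega_m\ge\omega_1>0$, and (4.1) applied to $G$ shows that $\sum\xi_m^2<\infty$.

On the circles $c|t|=(m+\frac34)\pi$, with $m$ large, we have $|q(t^2)|\le C|t|^{-2}e^{c|\operatorname{Im}t|}$ because $G\in E(c)$. The asymptotic formula for $J_1$ gives $|\phi(t^2)|\ge C^{-1}|t|^{-3/2}e^{c|\operatorname{Im}t|}$ there. Thus $q/\phi\to0$ on these circles, and the residue theorem yields

$$q(u)=\phi(u)\sum_l\frac{\xi_l}{u-u_l}.\tag{6.2}$$

In particular the $\xi_l$ are not all zero.

Write $S_m=\sum_{l\ne m}(u_m-u_l)^{-2}$. Apply (4.1) to $g$, use (6.1) at each node, and compute the derivatives of $q$ from (6.2). The result is

$$I(g)\ge\sum_m\omega_m\Big\{\Big(1-\frac{S_m}4\Big)\xi_m^2-\frac14\Big(\sum_{l\ne m}\frac{\xi_l}{u_m-u_l}\Big)^2-\frac{\xi_m}2\sum_{l\ne m}\frac{\xi_l}{(u_m-u_l)^2}\Big\}.\tag{6.3}$$

The function $\phi$ is a multiple of $\prod(1-u/u_m)$ and satisfies $u\phi''+2\phi'+\frac72\phi=0$. Evaluating this equation and its derivative at $0$ and at $u_k$ gives the identities of Rayleigh and Calogero:

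$$\sum v_m=\frac74,\qquad\sum v_m^2=\frac{49}{48},\qquad\sum_{m\ne k}\frac1{u_m-u_k}=v_k,\qquad S_k=\frac76v_k-v_k^2 .\tag{6.4}$$

Since $\sum S_k<\infty$, the right side of (6.3) converges absolutely. We may rearrange it as a symmetric form $\sum B_{kl}\xi_k\xi_l$. Partial fractions and (6.4) give, for $k\ne l$,

$$\sum_{m\ne k}\frac{\omega_m}{(u_m-u_k)^2}=\omega_kS_k-v_k^2\Big(\frac74-2v_k\Big),$$

$$\sum_{m\ne k,l}\frac{\omega_m}{(u_m-u_k)(u_m-u_l)}=\frac{\omega_k+\omega_l}{(u_k-u_l)^2}-v_kv_l\Big(\frac{11}4-2v_k-2v_l\Big).$$

Consequently

$$\begin{aligned}B_{kk}&=\omega_k\Big(1-\frac{S_k}2\Big)+\frac{v_k^2}4\Big(\frac74-2v_k\Big),\\ B_{kl}&=\frac{v_kv_l}4\Big(\frac{11}4-2v_k-2v_l\Big)-\frac{\omega_k+\omega_l}{2(u_k-u_l)^2}\qquad(k\ne l).\end{aligned}\tag{6.5}$$

We verify that this form is positive definite. The first four $v_m$ are $0.953550$, $0.284446$, $0.135266$, $0.078864$. They give

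$$B_{11}>0.0060,\qquad |B_{12}|<0.0441,\qquad|B_{13}|<0.0072 .$$

For $l\ge4$, (6.5) expresses $B_{1l}$ as the difference of two numbers in $[0,\,0.21v_l]$. Also $\sum_{l\ge4}v_l^2<0.0124$ by (6.4). Hence $\sum_{l\ge2}B_{1l}^2<0.0026$.

For distinct $k,l\ge2$ we have $|B_{kl}|\le(u_k-u_l)^{-2}+\frac{11}{16}v_kv_l$. In the second row $B_{22}>0.649$, while

$$\sum_{l\ge3}|B_{2l}|\le S_2-(u_2-u_1)^{-2}+\tfrac{11}{16}v_2\big(\tfrac74-v_1-v_2\big)<0.188 .$$

For $k\ge3$ we have $v_k<0.136$ and $S_k<0.16$. Since $\sum_{l\ge2}v_l<0.8$, it follows that $B_{kk}>0.79$ and $\sum_{l\ge2,\ l\ne k}|B_{kl}|<0.24$.

In the block $k,l\ge2$, each diagonal element thus exceeds the sum of the moduli of the other elements of its row by more than $0.45$. With $X=(\sum_{l\ge2}\xi_l^2)^{1/2}$ we conclude that

$$I(g)\ge0.006\,\xi_1^2-2\sqrt{0.0026}\,|\xi_1|X+0.45X^2>0,$$

because $0.0026<0.006\times0.45$. This contradicts $I(g)\le0$. Hence $\gamma_0>\sqrt{14}$. ∎

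**References**

1. S. N. Bernstein, *Sur les formules de quadrature de Cotes et Tchebycheff*, C. R. (Doklady) Acad. Sci. URSS 14 (1937).
2. J. R. Blum, *A note on estimating distribution functions*, Proc. Amer. Math. Soc. 6 (1955), 953–957.
3. C. Frappier and P. Olivier, *A quadrature formula involving zeros of Bessel functions*, Math. Comp. 60 (1993).
4. G. R. Grozev and Q. I. Rahman, *A quadrature formula with zeros of Bessel functions as nodes*, Math. Comp. 64 (1995).
5. D. Huybrechs, *Stable high-order quadrature rules with equidistant points*, J. Comput. Appl. Math. 231 (2009).
6. S. Karlin and W. J. Studden, *Tchebycheff systems*, Interscience, 1966.
7. E. Levin and D. S. Lubinsky, *Orthogonal polynomials for exponential weights*, Springer, 2001.
8. E. Levin and D. S. Lubinsky, *$L_p$ Christoffel functions, $L_p$ universality, and Paley–Wiener spaces*, J. Anal. Math. 125 (2015).
9. H. N. Mhaskar and E. B. Saff, *Where does the $L^p$-norm of a weighted polynomial live?*, Trans. Amer. Math. Soc. 303 (1987).
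10. A. Prékopa, *The discrete moment problem and linear programming*, Discrete Appl. Math. 27 (1990).
11. M. W. Wilson, *Necessary and sufficient conditions for equidistant quadrature formula*, SIAM J. Numer. Anal. 7 (1970).
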